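# Acceleration needs rejected trial steps: a worst-case trade-off for large-scale convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient codes choose the initial step of each line search in the hope that it will be accepted. We determine what frequent acceptance costs in the worst case. Let $f$ be convex, with an $L$-Lipschitz gradient and a minimizer within distance $D$ of the starting point. Consider first-order methods that perform $N$ iterations, accept an initial trial only if it does not increase $f$, and reject at most $R$ initial trials, where $1\le R\le N$. In sufficiently high dimension, the best worst-case error of such a method is of order $LD^2/(NR)$. The lower bound allows arbitrary directions, unlimited memory, randomization and a free line search after each rejection. A new hybrid algorithm attains it, using $L$ and a decrease test in place of the Wolfe conditions. For $\nu$-Hölder gradients the order is $LD^{1+\nu}N^{-\nu}R^{-(1+\nu)/2}$. We also show that the Shanno–Phua initial step, if kept whenever it satisfies the Wolfe conditions, can reduce Powell-restarted conjugate gradient methods to steepest descent on ill-conditioned quadratics.

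**Keywords:** Unconstrained optimization, conjugate gradient algorithm, initial step length, acceleration, lower complexity bound.

**MSC(2010):** Primary: 90C60; Secondary: 90C25, 90C06, 65K05.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. With $g_k=g(x_k)$, a conjugate gradient (CG) method for (1.1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$

The line search starts from an initial step $\alpha_k^0$ and usually looks for a step satisfying the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{1.3}$$

where $0<\delta<\sigma<1$. An iteration that accepts $\alpha_k^0$ costs one evaluation, so the choice of $\alpha_k^0$ has received much attention [5, 11, 22].

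Han, Zhang and Chen [12] proposed a hybrid parameter $\beta_k^{NHC}$ that gives sufficient descent for every line search. Their Algorithm NHC resets $d_{k+1}$ to $-g_{k+1}$ whenever Powell's test [21]

$$|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2\tag{1.4}$$

holds, and it uses the initial steps of Shanno and Phua [22],

$$\alpha_1^0=1/\|g_1\|,\qquad\alpha_k^0=\alpha_{k-1}\|d_{k-1}\|/\|d_k\|.\tag{1.5}$$

They proved global convergence. They explained their good numerical results by saying that sufficient descent makes (1.3) easier to meet. This raises a question about all such designs: can the directions and initial steps be chosen so well that the method is fast and the initial step is almost always accepted?

The known complexity theory does not answer this question. For convex functions with a Lipschitz gradient, Nemirovsky and Yudin [17] showed that the error after $N$ evaluations cannot be of smaller order than $N^{-2}$ in high dimension. Nesterov [18] attained this order with a simple momentum method. For $\nu$-Hölder gradients the optimal order is $N^{-(1+3\nu)/2}$ [10, 16], also for randomized methods [9].

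The function values of Nesterov's method oscillate [20]. Beck and Teboulle [4] obtained monotone iterates by discarding bad points, but the discarded points are still evaluated. Das Gupta et al. [7] gave examples on which classical CG methods do no better than steepest descent. Karimi and Vavasis [14] recovered the optimal order by testing each CG step and switching to accelerated steps when the test fails. These results leave open how many unsuccessful trials a fast method needs.

We use a model that covers every choice of direction and initial step.

**Definition 1.1.** A *line search method* receives $f(x_1)$ and $g(x_1)$. For $k=1,\dots,N$, it chooses $d_k\in\mathbb R^n$ and $\alpha_k^0$, and receives $f$ and $g$ at the trial point $\tilde x_k=x_k+\alpha_k^0d_k$. It then does one of the following.

- It *accepts* the trial and sets $x_{k+1}=\tilde x_k$. This is allowed only if $f(\tilde x_k)\le f(x_k)$.
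- It *rejects* the trial, receives $f$ and $g$ on the whole line $x_k+\mathbb Rd_k$, and takes any point of that line as $x_{k+1}$.

Finally it returns a point $\bar x\in\mathbb R^n$. Each choice is a measurable function of the data received so far and of a random seed.

CG and quasi-Newton methods with Wolfe, Armijo or exact line searches are all of this form. A method that stops early can be padded with accepted zero steps.

For $0\le\nu\le1$, let $\mathcal F_\nu(L,D)$ be the class of continuously differentiable convex functions on $\mathbb R^n$ that satisfy

$$\|g(x)-g(y)\|\le L\|x-y\|^\nu\qquad(x\ne y)$$

and have a minimizer $x^*$ with $\|x_1-x^*\|\le D$. Write $f^*=f(x^*)$. A method may know $\nu$, $L$ and $D$.

Our main result consists of Theorems 2.2 and 3.4. Let $1\le R\le N$, and let $n$ exceed a polynomial in $N$. Then the best worst-case error of a line search method with at most $R$ rejections is, up to absolute constants,

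$$\mathcal E_\nu(N,R)=\frac{LD^{1+\nu}}{N^\nu R^{(1+\nu)/2}}.\tag{1.6}$$

For $R=N$ this is the classical order. For $\nu=1$ it is $LD^2/(NR)$, which runs from the rate of steepest descent to that of Nesterov's method. In particular, no rule for $d_k$ and $\alpha_k^0$ can guarantee both the optimal rate and a vanishing fraction of rejections. To our knowledge, the dependence on $R$ is new in both bounds.

Section 2 presents an algorithm that attains (1.6), and Section 3 proves the lower bound. Section 4 examines rule (1.5) on quadratic problems. Section 5 concludes.

## 2. A new hybrid algorithm

Simply combining $R$ accelerated steps with $N$ gradient steps gives, by the classical estimates, the order $\min\{R^{-2},N^{-1}\}$ when $\nu=1$. For $R=\sqrt N$ this is $N^{-1}$, whereas (1.6) is $N^{-3/2}$.

The following algorithm closes this gap. It builds up momentum cautiously, and it gives the gradient at a rejected trial a weight $N/R$ times larger than an accepted trial would receive.

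**Algorithm WR (weighted rejections)**

**Step 1:** Choose $x_1$, $M>0$ and integers $1\le R\le N$. Set $\theta=R/N$, $z_1=x_1-g_1/M$, $A_1=1$, $T_1=0$ and $k=1$.

**Step 2:** Compute
$$u_k=x_k-\frac{g_k}M,\qquad\phi_k=f(x_k)-\frac{\|g_k\|^2}{2M}.$$
If $T_k\ge N$, return $\bar x=u_k$.

**Step 3:** Set
$$a_k=\max\{1,\sqrt{\theta A_k}\},\qquad\tilde x_k=\frac{A_ku_k+a_kz_k}{A_k+a_k},$$
and evaluate $f(\tilde x_k)$ and $\tilde g_k=g(\tilde x_k)$.

**Step 4:** If $f(\tilde x_k)\le\phi_k$, accept: set $x_{k+1}=\tilde x_k$ and $e_k=1$. Otherwise reject: set $x_{k+1}=x_k$ and $e_k=1/\theta$.

**Step 5:** Set
$$A_{k+1}=A_k+a_ke_k,\qquad z_{k+1}=z_k-\frac{a_ke_k}M\tilde g_k,\qquad T_{k+1}=T_k+e_k.$$
Increase $k$ by one and go to Step 2.

This is a line search method with $d_k=\tilde x_k-x_k$ and $\alpha_k^0=1$. It makes one evaluation per iteration and never uses the free line search.

Step 3 is Nesterov's coupling [18], and the potential used below is of the type surveyed in [6]. Learning from a gradient without moving is the null step of Wolfe [23]. The new ingredient is the unequal weighting in Steps 4 and 5.

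We treat Hölder gradients by the following known device [8, 19].

**Lemma 2.1.** *Let $f\in\mathcal F_\nu(L,D)$ and $\rho>0$. Set*
$$M=L\rho^{\nu-1},\qquad\eta=\frac{1-\nu}{2(1+\nu)}L\rho^{1+\nu}.$$
*Then, for all $x$ and $y$,*
$$f(y)\le f(x)+g(x)^T(y-x)+\frac M2\|y-x\|^2+\eta,\tag{2.1}$$
$$f(x)\ge f(y)+g(y)^T(x-y)+\frac1{2M}\|g(x)-g(y)\|^2-\eta.\tag{2.2}$$

*Proof.* Put $t=\|y-x\|$. Integrating the Hölder condition bounds the linearization error by $Lt^{1+\nu}/(1+\nu)$. The weighted arithmetic–geometric mean inequality gives
$$t^{1+\nu}\le\tfrac{1+\nu}2\rho^{\nu-1}t^2+\tfrac{1-\nu}2\rho^{1+\nu},$$
which proves (2.1).

The convex function $p\mapsto f(p)-g(y)^Tp$ also satisfies (2.1), and it is minimized at $y$. Comparing its values at $y$ and at $x-(g(x)-g(y))/M$ gives (2.2). □

**Theorem 2.2.** *Let $f\in\mathcal F_\nu(L,D)$ and $1\le R\le N$. Run Algorithm WR with $M=L\rho^{\nu-1}$, where $\rho=D/(N\sqrt R)$. It stops after at most $N$ iterations and at most $R$ rejections, and*
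$$f(\bar x)-f^*\le5\,\mathcal E_\nu(N,R).$$
*If $\nu=1$, then $M=L$, the value of $D$ is not needed, and $f(\bar x)-f^*\le3LD^2/(NR)$.*

*Proof.* Each iteration increases $T_k$ by at least $1$, and each rejection increases it by $N/R$. This proves the two counts. If $K$ is the final index, then $N\le T_K\le2N$.

We first show that
$$A_k\ge\theta T_k^2/6.\tag{2.3}$$
This holds for $k=1$. If it holds for $k$, then
$$a_k\ge\max\Big\{1,\frac{\theta T_k}{\sqrt6}\Big\}\ge\Big(1-\frac{\sqrt6}3\Big)+\frac{\sqrt6}3\cdot\frac{\theta T_k}{\sqrt6}\ge\frac{1+2\theta T_k}6.$$
Since $\theta e_k\le1$, we get $a_ke_k\ge\theta(T_{k+1}^2-T_k^2)/6$. Hence (2.3) holds for $k+1$.

Next define
$$V_k=A_k(\phi_k-f^*)+\frac M2\|z_k-x^*\|^2.$$
Expanding the square and using convexity gives $V_1\le MD^2/2$. We claim that
$$V_{k+1}-V_k\le A_{k+1}e_k\eta.\tag{2.4}$$

Write $w=a_ke_k$. By convexity,
$$\frac M2\|z_{k+1}-x^*\|^2-\frac M2\|z_k-x^*\|^2\le-w\big(f(\tilde x_k)-f^*\big)-w\tilde g_k^T(z_k-\tilde x_k)+\frac{w^2}{2M}\|\tilde g_k\|^2.\tag{2.5}$$
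Inequality (2.2), with $x=x_k$ and $y=\tilde x_k$, can be written as
$$\phi_k\ge f(\tilde x_k)-\tilde g_k^T(\tilde x_k-u_k)+\frac{\|\tilde g_k\|^2}{2M}-\eta.\tag{2.6}$$
Step 3 gives
$$a_k(z_k-\tilde x_k)=A_k(\tilde x_k-u_k).\tag{2.7}$$
There are two cases.

(i) *The trial is accepted.* Then $w=a_k$ and $\phi_{k+1}=f(\tilde x_k)-\|\tilde g_k\|^2/(2M)$. From (2.5)–(2.7),
$$
\begin{aligned}
V_{k+1}-V_k&\le A_k(\phi_{k+1}-\phi_k)-a_k\tilde g_k^T(z_k-\tilde x_k)+\frac{a_k^2}{2M}\|\tilde g_k\|^2\\
&\le\Big(\frac{a_k^2}2-A_k\Big)\frac{\|\tilde g_k\|^2}M+A_k\eta.
\end{aligned}
$$
Since $a_k^2\le A_k$, this proves (2.4).

(ii) *The trial is rejected.* We first check that
$$z_k-\tilde x_k=w(\tilde x_k-u_k).\tag{2.8}$$
If $\theta A_k\ge1$, then $A_k/a_k=a_k/\theta=w$, and (2.8) is (2.7). If $\theta A_k<1$, then no earlier trial was rejected, because a rejection adds at least $1/\theta$ to $A$. All earlier $a_j$ are then equal to $1$. Induction gives $z_j=u_j=\tilde x_j$ for $j\le k$, so both sides of (2.8) vanish.

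Now $\phi_{k+1}=\phi_k<f(\tilde x_k)$. Using (2.5), (2.8) and then (2.6), we obtain
$$V_{k+1}-V_k\le-w^2\Big(\tilde g_k^T(\tilde x_k-u_k)-\frac{\|\tilde g_k\|^2}{2M}\Big)\le w^2\eta.$$
Since $w^2=e_k\max\{1/\theta,A_k\}\le e_kA_{k+1}$, this proves (2.4).

Summing (2.4) gives $V_K\le MD^2/2+A_KT_K\eta$. By (2.1), $f(u_K)\le\phi_K+\eta$. Together with (2.3), these inequalities give
$$f(\bar x)-f^*\le\frac{3MD^2}{NR}+3N\eta.$$
Finally, $MD^2/(NR)=LN\rho^{1+\nu}=\mathcal E_\nu(N,R)$ and $\eta\le L\rho^{1+\nu}/2$. For $\nu=1$ we have $\eta=0$. □

**Remark 2.3.** The sequence $\phi_k$ is nonincreasing, and every value evaluated before iteration $k$ is at least $\phi_k$. So an accepted trial has the lowest value seen so far, and the sequence of all evaluated values increases at most $R$ times. By convexity, an accepted direction also satisfies the sufficient descent inequality $g_k^T(Md_k)\le-\frac12\|g_k\|^2$.

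## 3. Complexity analysis: the lower bound

We use a smoothed maximum of affine functions with random orthogonal directions, as in [9, 10, 17, 24]. In those constructions an undiscovered piece acts as a *floor*: it stops the descent but need not cause a rejection.

We alternate floors with *walls*, which slope upward along the direction just discovered and stand at random distances. A method that approaches a wall with long steps hits it with probability bounded below. The floors stop the method from climbing once and then inspecting all the walls on its way down.

### 3.1. The hard functions

For $\lambda>0$ and a convex $3$-Lipschitz function $F$, the Moreau envelope is
$$F^\lambda(x)=\min_p\Big\{F(p)+\frac{\|p-x\|^2}{2\lambda}\Big\}.$$
It is convex and has the same minimum value and minimizers as $F$. Its gradient is $(x-p)/\lambda\in\partial F(p)$, where $p$ attains the minimum. This gradient is $(1/\lambda)$-Lipschitz [15] and has norm at most $3$.

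**Lemma 3.1.** *Let $F$ and $G$ be convex and $3$-Lipschitz. Then $F-\frac92\lambda\le F^\lambda\le F$. If $G(x)\le F(x)-18\lambda$, then the envelopes of $F$ and of $\max\{F,G\}$ have the same value and gradient at $x$.*

*Proof.* The first assertion follows from the choice $p=x$ and from $-3t+t^2/(2\lambda)\ge-9\lambda/2$.

Let $p$ attain $F^\lambda(x)$. Then $\|p-x\|\le3\lambda$, so $G(p)\le F(p)$. Since $\max\{F,G\}\ge F$ everywhere, the same $p$ attains the envelope of $\max\{F,G\}$ at $x$, with the same value. □

Fix $1\le R\le N$ and translate so that $x_1=0$. Set
$$m=18R,\quad q=\Big\lceil\frac NR\Big\rceil,\quad H=\frac D{\sqrt{2m}},\quad\Delta=\frac H{720N},\quad\lambda=\frac\Delta{24},\quad B=6(q+1)\Delta.$$

Let $v_1,\dots,v_{2m}$ be a uniformly random orthonormal system in $\mathbb R^n$. Let $U_1,\dots,U_m$ be uniform on $[0,B]$, independent of each other and of the $v_i$. Define
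$$b_1=0,\qquad b_{2j}=b_{2j-1}+\Delta+U_j,\qquad b_{2j+1}=b_{2j}+\Delta.$$
Since $6q+8\le20N/R$, we have
$$b_{2m}+\Delta\le m(B+2\Delta)\le360N\Delta=H/2.\tag{3.1}$$

Put $h_i(x)=v_i^Tx-b_i$, and define the pieces
$$\ell_0(x)=-H+3\max\{\|x\|-D,0\},\qquad\ell_{2j-1}=h_{2j-1},\qquad\ell_{2j}=2h_{2j}-h_{2j-1}.$$
We call $\ell_{2j-1}$ the floor and $\ell_{2j}$ the wall of *block* $j$. Let
$$F_i=\max\{\ell_0,\dots,\ell_i\},\qquad f_i=F_i^\lambda.$$
The hard function will be a multiple of $f_{2m}$.

All pieces are convex and $3$-Lipschitz. Since $h_{2j}$ is the average of $\ell_{2j-1}$ and $\ell_{2j}$,
$$F_i\ge h_i\qquad(1\le i\le2m).\tag{3.2}$$
Since $\Delta\le H\le D/6$, we also have
$$\ell_i(x)\le\sqrt5\,\|x\|<\ell_0(x)-\Delta\qquad(i\ge1,\ \|x\|>5D).\tag{3.3}$$

The point $x^*=-H\sum_iv_i$ has norm $D$, and every piece is at most $-H$ there. As $\ell_0\ge-H$ everywhere, $x^*$ minimizes $f_{2m}$, and
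$$\min f_{2m}=-H.\tag{3.4}$$

### 3.2. A simulated run

Let $\hat\ell_i$ be the piece $\ell_i$ with its term in $v_i$ deleted:
$$\hat\ell_{2j-1}=-b_{2j-1},\qquad\hat\ell_{2j}=-2b_{2j}-\ell_{2j-1}.\tag{3.5}$$

Fix a line search method. We answer its queries using a counter $i$, and we call the pieces with index at least $i$ *hidden*. The data at $x_1$ are taken from $f_1$, and the counter starts at $2$.

Suppose that iteration $k$ begins with counter $i\le2m$. We say that its trial *touches* if
$$\hat\ell_i(\tilde x_k)\ge F_{i-1}(\tilde x_k)-\Delta.\tag{3.6}$$
The answers follow three rules.

1. The data at $\tilde x_k$ are taken from $f_i$ if the trial touches, and from $f_{i-1}$ otherwise.
2. If the method rejects, the data on the line are taken from $f_i$.
3. If the trial touches or is rejected, the counter increases by one. We then say that the iteration *discloses* piece $i$.

Once the counter reaches $2m+1$, all data are taken from $f_{2m}$.

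Let $\varphi_k$ denote the value reported for the iterate $x_k$. In case the answers are consistent with no single function, we extend the rules of the method to such data in any measurable way that accepts only values not exceeding $\varphi_k$.

Let $\mathcal G$ be the event that, in this simulated run,
$$|v_l^Tx|\le\lambda\tag{3.7}$$
holds in both of the following situations:

- piece $l$ is hidden when iteration $k$ begins, $x\in x_k+\mathbb Rd_k$, and $\|x\|\le5D$;
- piece $l$ is hidden at the end, $x=\bar x$, and $\|x\|\le5D$.

**Lemma 3.2.** *There is $n_0=O\big(N^2R(R+\log N)\big)$ such that $\mathbb P(\mathcal G)\ge1-\frac12e^{-R}$ for $n\ge n_0$. On $\mathcal G$, the following statements hold.*

(a) *The simulated run is the true run of the method on $f_{2m}$.*

(b) *If iteration $k$ accepts and discloses a floor $\ell_i$, then $\varphi_{k+1}\le-b_i+\Delta$.*

(c) *If iteration $k$ accepts and discloses a wall $\ell_i$, then $\hat\ell_i(\tilde x_k)\le\varphi_k+\Delta$.*

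*Proof.* Condition on the seed and on the $U_j$. Whether iteration $k$ begins with counter $i$ is then determined by $v_1,\dots,v_{i-1}$. On that event, these vectors also determine $x_k$ and $d_k$. Given these vectors, each $v_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension $n'\ge n-2m$.

For such a vector $v$ and a fixed $e$ with $\|e\|\le1$, we have $\mathbb P(|v^Te|>t)\le2e^{-n't^2/2}$ [3, Lemma 2.2]. Apply this with $t=\lambda/(5\sqrt2D)$ to an orthonormal basis of $\operatorname{span}\{x_k,d_k\}$, and argue in the same way for $\bar x$. A union bound gives
$$1-\mathbb P(\mathcal G)\le8m(N+1)\exp\Big(-\frac{(n-2m)\lambda^2}{100D^2}\Big).$$
Since $D^2/\lambda^2$ is a constant multiple of $N^2R$, the first assertion follows. Assume from now on that $\mathcal G$ holds.

(a) We have $F_1(0)=0$ and $\ell_l(0)\le-\Delta$ for $l\ge2$. By Lemma 3.1, the initial data are those of $f_{2m}$.

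Consider an iteration with counter $i\le2m$ and a point $x$ on its line. If $\|x\|>5D$, then all the $f_l$ have the same value and gradient at $x$, by (3.3) and Lemma 3.1. If $\|x\|\le5D$, then (3.2) and (3.7) give, for $l>i$,
$$\ell_l(x)\le-b_l+3\lambda\le-b_i-21\lambda\le F_i(x)-20\lambda.$$
Hence $f_i$ and $f_{2m}$ have the same values and gradients on the line.

If the trial does not touch and has norm at most $5D$, then
$$\ell_i(\tilde x_k)\le\hat\ell_i(\tilde x_k)+2\lambda<F_{i-1}(\tilde x_k)-22\lambda.$$
So $f_{i-1}$ and $f_i$ have the same value and gradient at $\tilde x_k$. Thus every answer agrees with $f_{2m}$.

(b) An accepted trial that discloses a piece must touch. Since $\hat\ell_i(x)\le\|x\|$, it follows from (3.3) that a touching trial has norm at most $5D$. For a floor, (3.6) and (3.7) now give
$$\varphi_{k+1}\le F_i(\tilde x_k)=\max\{F_{i-1}(\tilde x_k),\ell_i(\tilde x_k)\}\le-b_i+\Delta.$$

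(c) Again the trial touches, so (3.7) applies. By Lemma 3.1 and acceptance,
$$\hat\ell_i(\tilde x_k)\le F_i(\tilde x_k)+2\lambda\le f_i(\tilde x_k)+\tfrac{13}2\lambda\le\varphi_k+\Delta.\qquad\square$$

Call block $j$ *lucky* if the simulated run has both of the following properties.

**(L1)** The counter reaches $2j$, and at that moment the value reported for the current iterate is at most $-b_{2j-1}+\Delta$.

**(L2)** Within the next $q$ iterations, the wall is disclosed by a touching trial $\tilde x_k$ with $\hat\ell_{2j}(\tilde x_k)\le\varphi_k+\Delta$.

The next lemma is the main step. The values that the method can accept occupy a range of length about $B$, whereas the height of the wall at a given point is uniform over a range of length $2B$.

**Lemma 3.3.** *The probability that at least $16R$ blocks are lucky is at most $\frac12e^{-R}$.*

*Proof.* Condition on the seed, on all the $v_i$, and on $U_1,\dots,U_{j-1}$. These determine the simulated run until the counter reaches $2j$, and so they determine whether (L1) holds. We show that block $j$ is lucky with conditional probability at most $2/3$. We may assume (L1).

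From the moment the counter reaches $2j$, imagine answering every trial from $f_{2j-1}$. Let $p_1,\dots,p_J$ be the resulting trial points, ending with the first rejected trial, the $q$-th trial or iteration $N$, whichever comes first. These points do not depend on $U_j$. The simulated run produces the same points, up to and including the one that discloses the wall.

Let $\psi_0$ be the value in (L1), and put $\psi_t=f_{2j-1}(p_t)$. The trials before $p_J$ are accepted in this continuation, so
$$\psi_0\ge\psi_1\ge\dots\ge\psi_{J-1}.$$

Suppose that the block is lucky. Then some $p_t$ touches and satisfies $\hat\ell_{2j}(p_t)\le\psi_{t-1}+\Delta$. Touching gives two lower bounds:
$$\hat\ell_{2j}(p_t)\ge\psi_t-\Delta,\qquad\hat\ell_{2j}(p_t)\ge\ell_{2j-1}(p_t)-\Delta.$$
By (3.5), the second one implies
$$\hat\ell_{2j}(p_t)\ge-b_{2j}-\Delta/2\ge\psi_*-\Delta,\qquad\text{where }\psi_*=-b_{2j-1}-\Delta-B.$$

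Set $\chi_t=\max\{\psi_*,\min_{0\le s\le t}\psi_s\}$. This sequence is nonincreasing and does not depend on $U_j$. By (L1), $\chi_0-\chi_J\le B+2\Delta$. We have shown that a lucky block satisfies
$$\chi_t-\Delta\le\hat\ell_{2j}(p_t)\le\chi_{t-1}+\Delta\tag{3.8}$$
for some $1\le t\le J$.

For fixed $t$, the number $\hat\ell_{2j}(p_t)$ is an affine function of $U_j$ with slope $-2$. It is therefore uniform on an interval of length $2B$. The probability that (3.8) holds for some $t$ is at most
$$\sum_{t=1}^J\frac{\chi_{t-1}-\chi_t+2\Delta}{2B}\le\frac{B+2(q+1)\Delta}{2B}=\frac23.$$

Whether block $j$ is lucky is determined by the seed, the $v_i$ and $U_1,\dots,U_j$. Hence the number of lucky blocks is stochastically dominated by a binomial variable $S$ with parameters $m$ and $2/3$. Hoeffding's inequality [13] states that $\mathbb P(S\ge\mathbb ES+t)\le e^{-2t^2/m}$. With $\mathbb ES=12R$ and $t=4R$, the bound is $e^{-16R/9}\le\frac12e^{-R}$. □

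### 3.3. The main theorem

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $0\le\nu\le1$, $1\le R\le N$ and $n\ge n_0$, with $n_0$ as in Lemma 3.2. For every line search method with $N$ iterations, there is $f\in\mathcal F_\nu(L,D)$ such that*
$$\mathbb P\Big(\text{there are at most }R\text{ rejections and }f(\bar x)-f^*\le c\,\mathcal E_\nu(N,R)\Big)\le e^{-R}.$$
*In particular, on this $f$ a deterministic method either rejects more than $R$ trials or has error greater than $c\,\mathcal E_\nu(N,R)$.*

*Proof.* Let $f=\gamma f_{2m}$, where $\gamma=L(6\lambda)^\nu/6$. Then
$$\|g(x)-g(y)\|\le\gamma\min\{6,\|x-y\|/\lambda\}\le L\|x-y\|^\nu,$$
so $f\in\mathcal F_\nu(L,D)$. The factor $\gamma$ is not random. We absorb it into the method and consider the simulated run.

By Lemmas 3.2 and 3.3, with probability at least $1-e^{-R}$ the event $\mathcal G$ holds and fewer than $16R$ blocks are lucky. Assume this, so that the simulated run is the true run. Assume also that there are at most $R$ rejections.

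We claim that piece $2m$ is still hidden at the end. Suppose not, so that all pieces have been disclosed.

- Each iteration discloses at most one piece. Hence at most $R$ blocks have a piece disclosed by a rejecting iteration.
- At most $N/q\le R$ blocks $j$ keep the counter at $2j$ for more than $q$ iterations.

Every other block is lucky, by Lemma 3.2(b) and (c). For the first block, (L1) follows from $f_1(0)\le0$. This gives at least $m-2R=16R$ lucky blocks, a contradiction. The claim is proved.

If $\|\bar x\|\le5D$, then Lemma 3.1, (3.2), (3.7) and (3.1) give
$$f_{2m}(\bar x)\ge h_{2m}(\bar x)-\tfrac92\lambda\ge-b_{2m}-\tfrac{11}2\lambda>-H/2.$$
If $\|\bar x\|>5D$, then $f_{2m}(\bar x)>0$ by (3.3). In both cases, (3.4) yields
$$f(\bar x)-f^*>\frac{\gamma H}2=\frac{LD}{72\sqrt R}\Big(\frac D{17280\,N\sqrt R}\Big)^\nu\ge c\,\mathcal E_\nu(N,R),$$
with $c=8\cdot10^{-7}$.

Thus the event in the theorem has probability at most $e^{-R}$ with respect to the random function and the seed together. By Fubini's theorem, the same bound holds for some fixed function. □

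Theorems 2.2 and 3.4 establish (1.6), with expected error in the case of randomized methods. They also have a consequence for methods that use no line search at all.

**Corollary 3.5.** *For every $C\ge1$ there is $\varepsilon>0$ with the following property. Let $N\ge1/\varepsilon$, and let $n$ be sufficiently large in terms of $N$. Suppose that a deterministic first-order method evaluates $f$ and $g$ at $x_1,\dots,x_{N+1}$ and guarantees an error at most $CLD^{1+\nu}N^{-(1+3\nu)/2}$ on $\mathcal F_\nu(L,D)$. Then, for some $f$ in this class,*
$$\#\{k\le N:f(x_{k+1})>f(x_k)\}>\varepsilon N.$$

*Proof.* Regard the method as a line search method with $d_k=x_{k+1}-x_k$ and $\alpha_k^0=1$. It rejects exactly when the value increases, and it moves to the trial point in either case.

Take $\varepsilon=(c/C)^2$ and $R=\lfloor\varepsilon N\rfloor$. The guaranteed error is then at most $c\,\mathcal E_\nu(N,R)$. Theorem 3.4 gives a function with at least $R+1$ rejections. □

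**Remark 3.6.** For $\nu=0$, the bound (1.6) does not contain $N$. In high dimension, an error $\epsilon\ll LD$ then requires $\Omega(L^2D^2/\epsilon^2)$ rejections, however many accepted steps are taken.

## 4. Quadratic test problems

Let $f(x)=\frac12x^TQx$, where $Q$ is symmetric positive definite with largest eigenvalue $L$ and condition number $\kappa$. On this class, a method that knows $L$ needs no rejections to match linear CG.

To see this, let $\bar x_k$ and $p_k$ be the iterates and directions of linear CG. Evaluate only at the points
$$\tilde x_k=\bar x_k+\tau_kp_k,\qquad\tau_k=\frac{\|g(\bar x_k)\|^2}{L\|p_k\|^2}.$$
The step $\tau_k$ does not exceed the exact step, so $f(\bar x_{k+1})\le f(\tilde x_k)\le f(\bar x_k)$. The evaluated values therefore never increase. Moreover,
$$Qp_k=\big(g(\tilde x_k)-g(\bar x_k)\big)/\tau_k,$$
which gives $\bar x_{k+1}$, its gradient and $p_{k+1}$ without another evaluation.

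Rule (1.5) does not share this advantage. The next theorem shows that it can place a CG method at the slow end of (1.6) even on a quadratic. The mechanism is the oscillation of normalized gradient steps along the top eigenvector, studied by Arora, Li and Panigrahi [2]. The worst-case zigzag of steepest descent with exact steps goes back to Akaike [1].

The paper [12] uses $\delta=10^{-4}$ and does not describe the inner workings of its line search. We assume only that an initial step satisfying (1.3) is kept.

**Theorem 4.1.** *Let $\kappa\ge50$ and $\delta\le0.01$. Consider method (1.2) with any formula for $\beta_k$, with the restart test (1.4), and with the initial steps (1.5), kept whenever they satisfy (1.3). There is a nonempty open set of starting points such that, for every $1\le k\le\kappa/5$, the $k$-th initial step is accepted, $d_k=-g_k$, and*
$$f(x_{k+1})>\tfrac14f(x_1).$$

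*Proof.* Scaling $f$ changes neither steepest descent steps of unit length nor the tests (1.3) and (1.4). So let $L=1$ and $\mu=1/\kappa\le0.02$.

Take $x_1$ in the plane spanned by unit eigenvectors for the eigenvalues $1$ and $\mu$. In this plane write
$$g_k=(\xi_k,\zeta_k),\qquad r_k=\|g_k\|,\qquad s_k=\zeta_k^2/r_k^2.$$
Choose $x_1$ with $0.49\le r_1\le0.51$ and $0.2\le\zeta_1\le0.25$.

Suppose that the first $k-1$ steps were accepted steepest descent steps of length one, that $d_k=-g_k$, and that
$$0.49\le r_k\le0.51,\qquad0.1\le\zeta_k\le0.25.\tag{4.1}$$
Then $0.038<s_k<0.261$, and the trial step is $-g_k/r_k$. The number
$$w_k=\frac{g_k^TQg_k}{r_k^3}=\frac{1-(1-\mu)s_k}{r_k}$$
lies in $(1.44,1.97)$. For this trial, the conditions (1.3) read $1-w_k/2\ge\delta$ and $w_k\ge1-\sigma$. Both hold strictly, so the trial is accepted.

The new gradient satisfies
$$\zeta_{k+1}=(1-\mu/r_k)\zeta_k,\qquad r_{k+1}^2=(1-s_k)(1-r_k)^2+s_k(r_k-\mu)^2.$$
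Thus $r_{k+1}\le0.51$. Convexity of the square gives
$$r_{k+1}\ge(1-s_k)(1-r_k)+s_k(r_k-\mu)=\tfrac12-(1-2s_k)\big(r_k-\tfrac12\big)-s_k\mu\ge0.49.$$
Consequently,
$$|g_{k+1}^Tg_k|=(w_k-1)r_k^2>0.1>0.2\,r_{k+1}^2,$$
so the method restarts and $d_{k+1}=-g_{k+1}$. For $k\le\kappa/5$, Bernoulli's inequality gives
$$\zeta_{k+1}\ge(1-k\mu/0.49)\zeta_1\ge0.59\,\zeta_1.$$
Hence (4.1) holds for $k+1$, which completes the induction.

We have $2f(x_k)=\xi_k^2+\kappa\zeta_k^2$. Since $\xi_1^2\le0.27$ and $\kappa\zeta_1^2\ge2$,
$$\frac{f(x_{k+1})}{f(x_1)}\ge\frac{0.59^2}{1.14}>\frac14.$$

The Wolfe conditions, the restart test and this last inequality all hold strictly, for finitely many $k$. By continuity they hold for all starting points in a neighbourhood of $x_1$ in $\mathbb R^n$. □

Taking $\kappa=5N$ with $N\ge10$ gives $N$ iterations without a rejection and an error above $L\|x_1\|^2/(40N)$. During these iterations the formula for $\beta_k$ plays no role. Linear CG reduces $f$ by a factor of four in $O(\sqrt\kappa)$ iterations.

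## 5. Conclusion

For convex functions with Lipschitz or Hölder gradients in high dimension, we have determined the best worst-case error as a function of both the number of iterations and the number of rejected initial steps. In the Lipschitz case it is of order $LD^2/(NR)$. The lower bound applies to every CG or quasi-Newton method with a monotone line search, whatever its initial step. Algorithm WR attains the bound by giving extra weight to rejected trials.

The constants in the two bounds are far apart, and we have not tried to optimize them. Algorithm WR uses its own decrease test, so it remains open whether (1.6) is attainable when every accepted step must satisfy both Wolfe conditions. The corresponding trade-offs for strongly convex functions and for fixed dimension are also not settled here.
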